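\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\Ex}{\mathbb{E}}

\title{Elementary Energy Bounds for Robust Gaussian Joint Source-Channel Coding with a Square-Law Profile}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A unit-variance Gaussian source is sent over a Gaussian channel of unrestricted bandwidth whose noise variance $N$ is known only to the receiver. Baniasadi and Tuncel placed the least average energy per source symbol that gives distortion $1/(1+\alpha/N^2)$ for all $N$ between $0.9057\sqrt{\alpha}$ and $2.3203\sqrt{\alpha}$. We give a short, self-contained proof that it lies between $\sqrt{\alpha}$ and $\frac53\sqrt{\alpha}$. The lower bound is a geometric series obtained from the chain rule. The upper bound comes from sending products of source symbols and computing second moments on a tree. No quantizer, coding theorem or numerical calculation is used.

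\textit{Index Terms}--Analog coding, density evolution, distortion-noise profile, energy-distortion tradeoff, joint source-channel coding.
\end{abstract}

\section{Introduction}

A transmitter that does not know the channel noise must serve every possible receiver with one signal. K\"oken and Tuncel \cite{KT} formalized this by prescribing a distortion $\mathcal{D}(N)$ for each noise variance $N$ and asking for the least energy $E_{\min}$ that meets all these demands at once. The source and the channel are Gaussian, bandwidth is free, there is no feedback, and the receiver knows $N$.

For the square-law profile $\mathcal{D}(N)=1/(1+\alpha/N^2)$, the main result of Baniasadi and Tuncel \cite[Theorems 3 and 4]{BT} is
\begin{equation}\label{old}
0.9057\sqrt{\alpha}\le E_{\min}\le 2.3203\sqrt{\alpha}.
\end{equation}
Their lower bound rests on an outer bound for source broadcasting, and their upper bound on infinitely many alternating Wyner-Ziv and analog layers. Both constants are found by computer.

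In this paper we prove from first principles, in the same model, that
\[
\sqrt{\alpha}\le E_{\min}\le \tfrac53\sqrt{\alpha},
\]
which implies (\ref{old}). The main simplification is a different encoder, in which every channel input is a scaled product of source symbols. A receiver with good estimates of all but one of the factors can read the product as an uncoded transmission of the remaining factor. Long products therefore become useful by themselves as the channel improves, and no layers or decoding thresholds have to be designed.

Section~II fixes the model and records one fact about linear estimation. Section~III describes the earlier proofs and the ideas we borrow. The two bounds are proved in Section~IV, and Section~V says what remains open.

\section{Notation and Preliminaries}

The source $X=(X_1,\ldots,X_n)$ has i.i.d. $\mathcal{N}(0,1)$ entries, and an encoder maps it to $U=f(X)\in\mathbb{R}^m$. We call $Q=1/N$ the channel \textit{quality} and scale the channel output to
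\[
Y_Q=\sqrt{Q}\,U+Z,
\]
where $Z\sim\mathcal{N}(0,I_m)$ is independent of $X$. The best decoder at quality $Q$ has distortion
\[
D(Q)=\tfrac1n\,\Ex\|X-\Ex[X|Y_Q]\|^2\le 1 .
\]
This is nonincreasing in $Q$, since a receiver can simulate a worse channel by adding noise. Logarithms are natural.

\begin{definition}
Energy $E$ is \textit{achievable} for the fidelity-quality profile $\mathcal{F}(Q)=1/\mathcal{D}(1/Q)$ if, for each $\epsilon>0$, there are $m$, $n$ and one encoder with
\begin{equation}\label{def}
\tfrac1n\Ex\|U\|^2\le E+\epsilon,\qquad D(Q)\le \frac1{\mathcal{F}(Q)}+\epsilon
\end{equation}
for all $Q>0$. The infimum of such $E$ is $E_{\min}(\mathcal{F})$.
\end{definition}

This is the definition of \cite{KT,BT} with the optimal decoders inserted. The square law is $\mathcal{F}(Q)=1+\alpha Q^2$ with $\alpha>0$. Multiplying an encoder by $\alpha^{1/4}$ multiplies its energy by $\sqrt\alpha$ and turns $D(Q)$ into $D(\sqrt{\alpha}Q)$. We therefore take $\alpha=1$ in the proofs.

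Both bounds use the familiar rule that precisions add.

\begin{lemma}\label{lin}
Let $x,w_1,\ldots,w_k$ be orthogonal in a real inner product space, with $\|x\|^2\le v$ and $\|w_i\|^2\le v_i$ for some $v,v_i>0$. For any reals $c_i$, some linear combination of the $t_i=c_ix+w_i$ is within squared distance $1/F$ of $x$, where
\[
F=\frac1v+\sum_i\frac{c_i^2}{v_i}.
\]
\end{lemma}
\begin{proof}
We have
\[
x-\frac1F\sum_i\frac{c_i}{v_i}t_i=\frac1F\Big(\frac xv-\sum_i\frac{c_i}{v_i}w_i\Big),
\]
and the vector in parentheses has squared norm at most $F$.
\end{proof}

\section{Previous Work}

No result of this section is used in our proofs.

\subsection{Lower Bounds}
Reznic, Feder and Zamir \cite{RFZ} bounded the distortions of two broadcast receivers by introducing a noisy copy of the source, a device that goes back to Ozarow \cite{Oz}. Tian, Diggavi and Shamai \cite{TDS} treated many receivers with a chain of such copies. K\"oken and Tuncel \cite{KT} converted that result into a family of energy bounds and obtained $0.4507\sqrt\alpha$. The lower bound in (\ref{old}) comes from gradient ascent over the two-receiver members of this family.

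We use the same noisy copies, and our inequality is in substance another member of the family. What we add is a direct derivation, without the entropy power inequality or the broadcast capacity region, and parameters for which the bound has a closed form.

\subsection{Upper Bounds}
The scheme of \cite{KT} follows one uncoded transmission by Wyner-Ziv layers and gives $3.1846\sqrt\alpha$. In \cite{BT} each quantization error is also sent uncoded, and two infinite series are minimized numerically. Lev and Khina \cite{LK} later improved on that upper bound with layered modulo-lattice modulation, optionally combined with pulse position modulation. Their analysis relies on lattices that are good for both quantization and channel coding.

Our scheme draws on a different literature. Sending products of binary symbols is Sourlas's construction \cite{So}, and Fyodorov \cite{Fy} studied related nonlinear encodings of real signals. Random partitions and the analysis on a tree are due to Gallager \cite{Ga}; see also density evolution \cite{RU}. Designing a mixture of degrees through a power series is standard for rateless codes \cite{Lu,Sa}. The limit of our recursion has the form of the state evolution for spiked tensor models \cite{Le,SM}. Our contribution is to apply these ideas to distortion-noise profiles, with an explicit power series and an elementary analysis.

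\section{Main Results}

\subsection{Lower Bound for $E_{\min}(\mathcal{F})$}

\begin{theorem}\label{lower}
If $\mathcal{F}(Q)=1+\alpha Q^2$ with $\alpha>0$, then
\[
E_{\min}(\mathcal{F})\ge\sqrt\alpha .
\]
\end{theorem}

\begin{proof}
Let $E$ be achievable, and take an encoder satisfying (\ref{def}). Fix an integer $j\ge1$, and put $r=1+1/j$ and $Q_k=r^k$ for $k\ge0$. For $k\ge1$, let $S_k$ be $X$ plus fresh white Gaussian noise of variance $\sigma_k^2=1/(Q_k^2-Q_{k-1}^2)$. Given $S^k=(S_1,\ldots,S_k)$, the source is Gaussian with covariance $Q_k^{-2}I_n$. Define
\[
e_k(Q)=\frac{2}{nQ}\,I(X;Y_Q|S^k)\ge0 .
\]
Since $I(X;Y_1)\le\frac m2\log(1+\Ex\|U\|^2/m)\le\frac12\Ex\|U\|^2$,
\begin{equation}\label{start}
E+\epsilon\ge e_0(Q_0).
\end{equation}
We now alternately reveal one more copy and raise the quality.

\textit{Revealing a copy.} Let $\hat X=\Ex[X|Y_{Q_k}]$. Apply Lemma~\ref{lin}, with inner product $\frac1n\Ex\langle\cdot,\cdot\rangle$, to $x=X-\hat X$ and $t_i=S_i-\hat X$ for $i\le k$, with $v=(1+Q_k^2)^{-1}+\epsilon$. It gives an estimate of $X$ from $(Y_{Q_k},S^k)$ with distortion at most
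\[
\Delta_k=(1/v+Q_k^2-1)^{-1}.
\]
The same estimate predicts $S_{k+1}$ with distortion at most $\Delta_k+\sigma_{k+1}^2$. Given $(X,S^k)$, the vectors $S_{k+1}$ and $Y_{Q_k}$ are independent. Hence the chain rule and the Gaussian maximum entropy bound give
\begin{align}
e_k(Q_k)-e_{k+1}(Q_k)&=\frac2{nQ_k}I(S_{k+1};Y_{Q_k}|S^k)\nonumber\\
&\ge\frac1{Q_k}\log\frac{Q_k^{-2}+\sigma_{k+1}^2}{\Delta_k+\sigma_{k+1}^2}.\label{drop}
\end{align}
Here $\sigma_{k+1}^2=Q_k^{-2}/(r^2-1)$, and $\Delta_k\to Q_k^{-2}/2$ as $\epsilon\to0$. So the last fraction tends to $2r^2/(r^2+1)$ for every $k$.

\textit{Raising the quality.} We claim that
\begin{equation}\label{mono}
e_{k+1}(Q_k)\ge e_{k+1}(Q_{k+1}).
\end{equation}
This is a case of the known concavity of information in the signal-to-noise ratio \cite{GSV}, and it can be seen directly. Put $q=Q_k/j$, so that $Q_{k+1}=(j+1)q$. Let $R_1,R_2,\ldots$ be outputs for the input $U$ at quality $q$, with independent noises. The sum of the first $i$ of them, divided by $\sqrt i$, is a sufficient statistic for $U$ and is an output at quality $iq$. Thus
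\[
I(X;Y_{iq}|S^{k+1})=\sum_{t=1}^i\big[h(R_t|R^{t-1},S^{k+1})-h(Z)\big].
\]
The terms are nonincreasing in $t$, by symmetry and because conditioning reduces entropy. So the mean of the first $j$ terms is at least the mean of the first $j+1$, which is (\ref{mono}).

Now add (\ref{drop}) and (\ref{mono}) over $0\le k<K$, and use (\ref{start}) and $e_K\ge0$. Letting $\epsilon\to0$ and then $K\to\infty$ yields
\[
E\ge\sum_{k\ge0}r^{-k}\log\frac{2r^2}{r^2+1}=\frac r{r-1}\log\frac{2r^2}{r^2+1}.
\]
The right side tends to $1$ as $j\to\infty$.
\end{proof}

Already $j=1$ gives $2\log\frac85>0.94$, which suffices for (\ref{old}).

\subsection{Upper Bound for $E_{\min}(\mathcal{F})$}

Define weights $a_p$ by
\[
\lambda(z)=\sum_{p\ge1}a_pz^{p-1}=\frac{1+z}{2\sqrt{1-z}},\qquad 0\le z<1 .
\]
The coefficients $\binom{2k}{k}4^{-k}$ of $(1-z)^{-1/2}$ lie in $(0,1]$, so $0<a_p\le1$. Integration and the inequality $1+z\ge2\sqrt z$ give
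\begin{equation}\label{lam}
\sum_{p\ge1}\frac{a_p}p=\int_0^1\!\lambda(z)\,dz=\frac53,\qquad \lambda(z)\ge\sqrt{\frac z{1-z}} .
\end{equation}

\textit{The encoder.} Fix an integer $P\ge1$, put $d=4^P$, and let $n$ be a multiple of $P!$. For each $p\le P$, take $d+1$ partitions of $\{1,\ldots,n\}$ into blocks of size $p$. For every block $B$ of every partition, use the channel once to send
\[
U_B=\sqrt{\frac{a_p}{d}}\;\prod_{i\in B}X_i,\qquad p=|B| .
\]
Blocks from different partitions count as different, even if they are equal as sets. A partition has $n/p$ blocks, so
\begin{equation}\label{energy}
\frac1n\Ex\|U\|^2=\frac{d+1}d\sum_{p\le P}\frac{a_p}p\le\frac53\,(1+4^{-P}).
\end{equation}

\textit{Trees.} A tree of depth $0$ is a single source symbol, its root, with no blocks. A tree of depth $\ell+1$ has a root lying in $d$ blocks of each size $p\le P$. The other members of these blocks are distinct, and they are the roots of disjoint trees of depth $\ell$ that do not contain the new root.

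Let $\delta_\ell=\delta_{P,\ell}(Q)$ be the minimum mean squared error for the root of a tree of depth $\ell$, given the channel outputs of all blocks of the tree. A deeper tree only adds observations, so $1=\delta_0\ge\delta_1\ge\cdots$.

\begin{lemma}\label{rec}
For all $P\ge1$, $\ell\ge0$ and $Q>0$,
\[
\delta_{\ell+1}\Big[1+Q\sum_{p\le P}a_p(1-\delta_\ell)^{p-1}-Q^2\big(\tfrac34\big)^P\Big]\le1 .
\]
\end{lemma}

\begin{proof}
Put $z=1-\delta_\ell$, with $z^0=1$. Let $X_i$ be the root of a tree of depth $\ell+1$, and let $B$ be one of its blocks, of size $p$. The output for $B$ is
\[
Y_B=\sqrt\eta\,X_i\prod_{j\in B\setminus\{i\}}X_j+Z_B,\qquad \eta=\frac{Qa_p}d .
\]
Let $\hat X_j$ be the conditional mean of $X_j$ given the outputs of its own subtree. Then $\Ex[X_j\hat X_j]=\Ex\hat X_j^2=z$. By the Cauchy-Schwarz and Jensen inequalities, $\Ex[X_j^2\hat X_j^2]\le\Ex X_j^4=3$. The receiver forms
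\[
T_B=Y_B\prod_{j\in B\setminus\{i\}}\hat X_j .
\]
The pairs $(X_j,\hat X_j)$, the root $X_i$ and the noise $Z_B$ are independent. Therefore
\[
\Ex[T_B|X_i]=\sqrt\eta\,z^{p-1}X_i,\qquad \Ex T_B^2\le z^{p-1}+3^{p-1}\eta .
\]
Given $X_i$, the $T_B$ of different blocks are independent. So the variables $w_B=T_B-\Ex[T_B|X_i]$ are orthogonal to each other and to $X_i$, and $\Ex w_B^2\le\Ex T_B^2$. Lemma~\ref{lin} with $v=1$ now gives $\delta_{\ell+1}F\le1$, where $B$ contributes to $F$ the amount
\[
\frac{\eta z^{2(p-1)}}{z^{p-1}+3^{p-1}\eta}\ge\eta z^{p-1}-3^{p-1}\eta^2 .
\]
Sum over the $d$ blocks of each size. The first terms add up to $Q\sum_{p\le P}a_pz^{p-1}$, and the subtracted terms to at most $Q^23^P/d$.
\end{proof}

The next lemma is the usual observation that a sparse random graph looks locally like a tree.

\begin{lemma}\label{tree}
Let $M=M(P,\ell)$ be the number of symbols in a tree of depth $\ell$. If $n>M$, the partitions can be chosen so that, for all $Q>0$,
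\[
D(Q)\le\delta_{P,\ell}(Q)+\frac{M^2}{n-M}.
\]
\end{lemma}

\begin{proof}
Choose the partitions independently and uniformly. Explore to depth $\ell$ from a given index, as follows. At each index of depth less than $\ell$ and for each $p$, expose its blocks in $d$ of the $d+1$ partitions, avoiding the partition through which it was reached. Expose the members one at a time.

Until some index is met twice, each new member is uniform over the indices not yet placed in its partition. There are at least $n-M$ of these, and at most $M$ have been met. So a repetition occurs with probability at most $M^2/(n-M)$, and otherwise we obtain a tree of depth $\ell$.

Hence, for some fixed choice of partitions, all but at most this fraction of the symbols are roots of such trees. Estimate those symbols from their trees and the others by $0$.
\end{proof}

\begin{theorem}\label{upper}
If $\mathcal{F}(Q)=1+\alpha Q^2$ with $\alpha>0$, then
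\[
E_{\min}(\mathcal{F})\le\tfrac53\sqrt\alpha .
\]
\end{theorem}

\begin{proof}
We first show that, for each fixed $Q>0$,
\begin{equation}\label{point}
\delta:=\limsup_{P\to\infty}\lim_{\ell\to\infty}\delta_{P,\ell}(Q)\le\frac1{1+Q^2}.
\end{equation}
We may assume $\delta>0$. In Lemma~\ref{rec}, keep only the first $K$ terms of the sum. Let $\ell\to\infty$, then $P\to\infty$ along a subsequence attaining $\delta$, and then $K\to\infty$. This gives $\delta[1+Q\lambda(1-\delta)]\le1$. By (\ref{lam}), the number $\gamma=1/\delta-1$ therefore satisfies
\[
\gamma\ge Q\lambda(1-\delta)\ge Q\sqrt\gamma .
\]
The middle term is positive, so $\gamma>0$. Hence $\gamma\ge Q^2$, which is (\ref{point}).

It remains to serve all $Q$ with one encoder. Given $\epsilon>0$, take an integer $L\ge3/\epsilon$, and define $q_k>0$ by $1/(1+q_k^2)=k/L$ for $1\le k<L$. By (\ref{energy}), (\ref{point}) and Lemma~\ref{tree}, we can choose $P$, then $\ell$, then $n$ so large that the energy is at most $\frac53+\epsilon$ and $D(q_k)\le(k+2)/L$ for these finitely many $k$.

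For any $Q>0$, let $k=\lceil L/(1+Q^2)\rceil$. If $k<L$, then $Q\ge q_k$ and so $D(Q)\le D(q_k)$. If $k=L$, we use $D(Q)\le1$. In both cases
\[
D(Q)\le\frac{k+2}L\le\frac1{1+Q^2}+\epsilon ,
\]
so (\ref{def}) holds with $E=\frac53$.
\end{proof}

Table~\ref{tab} sets these constants beside those of \cite{KT} and \cite{BT}.

\begin{table}[h]
\centering
\caption{Bounds on $E_{\min}/\sqrt\alpha$ for the square-law profile}\label{tab}
\begin{tabular}{|l|c|c|}\hline
 & Lower & Upper\\\hline
K\"oken and Tuncel \cite{KT} & $0.4507$ & $3.1846$\\\hline
Baniasadi and Tuncel \cite{BT} & $0.9057$ & $2.3203$\\\hline
Theorems \ref{lower} and \ref{upper} & $1$ & $5/3$\\\hline
\end{tabular}
\end{table}

\section{Conclusions and Future Work}

Both bounds of \cite{BT} follow, with better constants, from basic entropy inequalities and linear estimation. We have not determined $E_{\min}$. Other weights $a_p$ cannot take our upper-bound argument below $\frac\pi2\sqrt\alpha$, because it needs $\lambda(z)\ge\sqrt{z/(1-z)}$ and this function has integral $\pi/2$ over $[0,1]$. Closing the gap thus calls for a stronger converse or a further coding idea. Our block lengths and bandwidth ratios are also very large, which the model permits, and it would be useful to know how far they can be reduced.

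\begin{thebibliography}{99}
\bibitem{KT} E. K\"oken and E. Tuncel, ``On minimum energy for robust Gaussian joint source-channel coding with a distortion-noise profile,'' in \textit{Proc. IEEE Int. Symp. Inf. Theory}, Aachen, 2017.
\bibitem{BT} M. Baniasadi and E. Tuncel, ``Minimum energy analysis for robust Gaussian joint source-channel coding with a square-law profile,'' arXiv:1908.01463, 2019.
\bibitem{RFZ} Z. Reznic, M. Feder, and R. Zamir, ``Distortion bounds for broadcasting with bandwidth expansion,'' \textit{IEEE Trans. Inf. Theory}, vol. 52, pp. 3778--3788, 2006.
\bibitem{Oz} L. Ozarow, ``On a source-coding problem with two channels and three receivers,'' \textit{Bell Syst. Tech. J.}, vol. 59, pp. 1909--1921, 1980.
\bibitem{TDS} C. Tian, S. Diggavi, and S. Shamai, ``Approximate characterizations for the Gaussian source broadcast distortion region,'' \textit{IEEE Trans. Inf. Theory}, vol. 57, pp. 124--136, 2011.
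\bibitem{LK} O. Lev and A. Khina, ``Universal joint source-channel coding under an input energy constraint,'' arXiv:2109.02337, 2021.
\bibitem{So} N. Sourlas, ``Spin-glass models as error-correcting codes,'' \textit{Nature}, vol. 339, pp. 693--695, 1989.
\bibitem{Fy} Y. V. Fyodorov, ``A spin glass model for reconstructing nonlinearly encrypted signals corrupted by noise,'' arXiv:1805.06982, 2018.
\bibitem{Ga} R. G. Gallager, \textit{Low-Density Parity-Check Codes}. MIT Press, 1963.
\bibitem{RU} T. Richardson and R. Urbanke, ``The capacity of low-density parity-check codes under message-passing decoding,'' \textit{IEEE Trans. Inf. Theory}, vol. 47, pp. 599--618, 2001.
\bibitem{Lu} M. Luby, ``LT codes,'' in \textit{Proc. 43rd IEEE Symp. Foundations of Computer Science}, 2002.
\bibitem{Sa} S. Sanghavi, ``Intermediate performance of rateless codes,'' arXiv:cs/0612075, 2006.
\bibitem{Le} T. Lesieur, L. Miolane, M. Lelarge, F. Krzakala, and L. Zdeborov\'a, ``Statistical and computational phase transitions in spiked tensor estimation,'' arXiv:1701.08010, 2017.
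\bibitem{SM} S. Sarao Mannelli, G. Biroli, C. Cammarota, F. Krzakala, P. Urbani, and L. Zdeborov\'a, ``Marvels and pitfalls of the Langevin algorithm in noisy high-dimensional inference,'' arXiv:1812.09066, 2018.
\bibitem{GSV} D. Guo, S. Shamai, and S. Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \textit{IEEE Trans. Inf. Theory}, vol. 51, pp. 1261--1282, 2005.
\end{thebibliography}

\end{document}
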